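# The Capacity Region of the BPSK Gaussian Interference Channel at High SNR for Cross Gains below 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper is concerned with how much structured input processes can gain on the two-user Gaussian interference channel with BPSK inputs. For every cross power gain $0<a<1/4$ and all sufficiently large equal powers, we determine the capacity region exactly. The result extends to an open set of asymmetric gain ratios. The region is a hexagon, obtained by time sharing between treating the interference as noise and two successive-decoding points. Hence no trellis encoders, of any size, improve on the sum rate of independent uniform inputs, and any gain for one user costs the other an amount that is larger by a factor exponential in the power. The threshold is sharp: for $1/4<a<1$, the best codes asymptotically halve the sum-rate loss of treating the interference as noise.

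## I. Introduction

In an interference channel (IC), two senders convey independent messages to two receivers over a shared medium. Ahlswede [1] gave a limiting expression for the capacity region, but it can seldom be evaluated. For the Gaussian IC (GIFC) under average power constraints, the region is known for strong interference [2], and to within one bit in general [3]. For weak interference, the corner points are known [4]. So is the sum capacity in the noisy-interference regime [5]–[7], which in the symmetric case requires $\sqrt a(1+aP)\le 1/2$. For fixed cross gain $a$, this condition fails when the power $P$ is large.

In [8] (see also [9]), Lin, Ma, Huang and Bai wrote the capacity region of a general IC as a union of rectangles, one for each pair of independent input processes. They evaluated some of these rectangles for the GIFC with binary phase-shift keying (BPSK). Their numerical results show that a convolutional encoder reaches rate pairs that independent and uniformly distributed (i.u.d.) inputs do not. This raises the question of how much further other input processes could go.

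We answer this question exactly at high signal-to-noise ratio (SNR) when $a<1/4$. The closest exact results for discrete inputs are the sum-capacity theorems of Liu, Nair and Xia [10], for certain binary channels, and of Qu *et al.* [11], for small total-variation perturbations of interference-free finite-alphabet channels. The BPSK GIFC is not such a perturbation, because changing the interfering symbol moves the output law by a total variation distance close to one. Moreover, we obtain the whole region, and some of its vertices are achieved by decoding the interference. To our knowledge, even the sum capacity was unknown in this regime.

The converse attaches one number to each code: the uncertainty left in an interfering symbol when all the other noisy interference samples are known. A large value limits the other user's rate, and a small value limits the sum rate. Such extrinsic quantities come from EXIT analysis [12], and we use the auxiliary-receiver method of Gohari and Nair [13]. The main obstacle is that the two inputs become correlated once past outputs are given, and correlation changes the mutual information to first order. We construct two auxiliary receivers that cancel this effect exactly.

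Sec. II fixes the notation. In Sec. III, the capacity region is derived. Sec. IV treats the symmetric channel of [8], and Sec. V gives conclusions.

## II. Basic Definitions and Problem Statement

### A. The BPSK GIFC

The channel is memoryless, with inputs $X_1,X_2\in\{-1,+1\}$ and outputs
$$Y_1=\alpha_1X_1+\beta_2X_2+N_1,\qquad Y_2=\alpha_2X_2+\beta_1X_1+N_2. \tag{1}$$
All noise variables are standard Gaussian, and rates are in nats.

**Definition 1.** A pair $(R_1,R_2)$ is achievable if independent uniform messages of these asymptotic rates can be sent with both average error probabilities tending to zero. The capacity region is the set of achievable pairs.

An *amplitude* is a fixed positive multiple of $\sqrt P$. The coefficients in (1) are amplitudes, and we put $\Lambda=2\max(\alpha_1,\alpha_2)$. Throughout, $P$ is sufficiently large.

The symbol $\varepsilon$ denotes a positive quantity of order $e^{-\Omega(P)}$, and $K\ge1$ denotes a quantity of order $e^{o(P)}$. Both may change from line to line. We write $f\lesssim g$ for $f\le P^{O(1)}g$, and $f\asymp g$ when this holds in both directions. All estimates are uniform in the blocklength and in the input distributions.

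### B. Preliminaries of Binary-Input Channels

**Definition 2.** Let $X\in\{\pm1\}$ have mean $x$ and entropy $h(x)$, and let $\pi=\Pr\{X=1\mid tX+N\}$. Define
$$I_t(x)=I(X;tX+N),\qquad e_t(x)=h(x)-I_t(x),\qquad M_t(x)=\mathbb E[\pi(1-\pi)].$$
For $t<\Lambda$, put $f_t=e_t-e_\Lambda$ and $\chi_t=f_t/f_t(0)$. Write $q=(1-|x|)/2$. We call $x$ *central* if $q\ge e^{-P^{2/3}}$, and *extreme* otherwise.

By degradedness, $f_t$ is a conditional mutual information and is concave in $x$. Thus $\chi_t$ is even and concave, with $\chi_t(0)=1$ and $\chi_t(\pm1)=0$.

Given its output magnitude, the channel is binary symmetric. With $r=\tanh(t|t+N|)$, this gives
$$I_t(x)=\sum_{j\ge1}\frac{\mathbb E[r^{2j}]\,(1-x^{2j})}{2j(2j-1)},$$
and $h$ is the same series with $r=1$. Consequently,
$$I_t(x)\ge(1-x^2)I_t(0),\quad e_t(x)\ge(1-x^2)e_t(0),\quad h(x)\le\ln2-x^2/2, \tag{2}$$
and, when $t$ is large,
$$I_t(x)\le I_t(0)-x^2/4. \tag{3}$$

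**Definition 3** (extrinsic uncertainty). For a random sequence $X^n\in\{\pm1\}^n$, let $S^n=sX^n+N^n$, and let $S^{\setminus i}$ be $S^n$ without its $i$th sample. Define
$$\mathcal E_{s,\nu}(X^n)=\frac1n\sum_{i=1}^n\mathbb E\,\chi_\nu\big(\mathbb E[X_i\mid S^{\setminus i}]\big)\in[0,1].$$

**Definition 4.** Let $p$ be a law of $(U,V)\in\{\pm1\}^2$, and choose one of the two variables as the *base*. The coordinates of $p$ are the mean $x$ of the base and the conditional means $m_\pm$ of the other variable given that the base is $\pm1$. Put
$$\|m\|=\max(|m_+|,|m_-|),\qquad Q=\tfrac{1+x}2m_+^2+\tfrac{1-x}2m_-^2.$$
The mean of the other variable is denoted by $\mu$. Finally, let $p_z(u,v)=(1+zuv)/4$, so that $p_0$ is uniform.

Note that $Q\ge q\|m\|^2$ and $Q\ge\mu^2$.

If $O$ is the output of a channel with input $(U,V)$, then $H(U|O)=\int\theta(g_+,g_-)$. Here $g_\pm$ are the joint densities of $U=\pm1$ and $O$, and
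$$\theta(g_+,g_-)=g_+\ln\Big(1+\frac{g_-}{g_+}\Big)+g_-\ln\Big(1+\frac{g_+}{g_-}\Big)=\sqrt{g_+g_-}\;\kappa\Big(\ln\frac{g_+}{g_-}\Big).$$
The function $\kappa$ defined by this identity is even, and $0<\kappa(z)\le(2+|z|)e^{-|z|/2}\le2$.

As a function of the unnormalized law $p$, an equivocation is nonnegative, concave and homogeneous of degree one. Every function with these three properties is superadditive and nondecreasing. The derivative of $H(U|O)$ in $p(u,v)$ is $\mathbb E[-\ln \Pr\{U=u|O\}\mid U=u,V=v]$.

**Definition 5.** Let $0<\Delta\le\varepsilon$. A function $F(p)$ is *$\Delta$-smooth* if $|F|\le\varepsilon$ for central $x$, and its derivatives in $(x,m_+,m_-)$ up to order three are bounded by $K\Delta$ whenever $x$ is central and $\|m\|\le1/2$.

**Remark:** An equivocation whose value at $p_0$ is $O(\Delta)$ is $\Delta$-smooth. Indeed, on the stated set every $p(u,v)$ is at least $1/K$, so the derivatives of $\ln g_\pm$ are bounded by $K$. Each derivative of $\ln(1+e^z)$ is bounded by a constant times this function, so each derivative of $\theta$ in $(\ln g_+,\ln g_-)$ is $O(\theta)$. Finally, $p\le4p_0$, so the equivocation is at most four times its value at $p_0$.

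We write $I_O(p)=I(U,V;O)$. For two memoryless channels $O$ and $\tilde O$, exchanging the outputs one at a time gives the standard identity
$$I(U^n,V^n;O^n)-I(U^n,V^n;\tilde O^n)=\sum_i\mathbb E\big[I_O(p^{(i)})-I_{\tilde O}(p^{(i)})\big], \tag{4}$$
where $p^{(i)}$ is the law of $(U_i,V_i)$ given $(O^{i-1},\tilde O_{i+1}^n)$.

## III. The Capacity Region of the BPSK GIFC

Let $C_k=I_{\alpha_k}(0)$ and $c_k=I_{\beta_k}(0)$. Let $T_k=I(X_k;Y_k)$ under i.u.d. inputs.

**Theorem 1.** Fix the ratios of the four amplitudes to $\sqrt P$ so that
$$2\beta_2<\alpha_1,\qquad 2\beta_1<\alpha_2,\qquad \beta_1+\beta_2<\min(\alpha_1,\alpha_2). \tag{5}$$
For all sufficiently large $P$, the capacity region of (1) is the set of pairs with $0\le R_k\le C_k$ and
$$\lambda_1R_1+R_2\le\lambda_1T_1+T_2,\qquad R_1+\lambda_2R_2\le T_1+\lambda_2T_2, \tag{6}$$
where
$$\lambda_1=1+\frac{T_2-c_2}{C_1-T_1},\qquad \lambda_2=1+\frac{T_1-c_1}{C_2-T_2}.$$

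The proof rests on five lemmas. The first three are single-letter estimates, and the last two are the converse inequalities.

**Lemma 1.** Let $s<t\le\Lambda/2$ be amplitudes. Put $L=\ln(1/q)$ and $G_t(L)=\int_0^L(\frac12-\frac z{4t^2})_+\,dz$.

a) $f_t(x)\asymp M_t(x)\asymp q\,e^{G_t(L)-t^2/2}$. In particular, $f_t(0)\asymp e^{-t^2/2}$ and $\chi_t(x)\asymp q\,e^{G_t(L)}$.

b) If $x$ is central, then $\chi_t(x)-\chi_s(x)\ge x^2/K-\varepsilon$.

c) If $x$ is extreme, then $\chi_t(x)\ge e^{P^{1/4}}\chi_s(x)$.

*Proof of Lemma 1:* Take $g_+=(1-q)\phi(y-t)$ and $g_-=q\phi(y+t)$, where $\phi$ is the standard Gaussian density. Put $\ell=\ln\frac{1-q}q\le L$. The substitution $z=\ell+2ty$ gives
$$e_t(x)=\frac{\sqrt{q(1-q)}}{2t\sqrt{2\pi}}\,e^{-\frac{t^2}2-\frac{\ell^2}{8t^2}}\int\kappa(z)\,e^{-\frac{z^2}{8t^2}}\cosh\frac{z\ell}{4t^2}\,dz. \tag{7}$$

a) With $r=(\frac12-\frac L{4t^2})_+$, we have
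$$M_t(x)\le\int g_+^{\,r}g_-^{\,1-r}\le q^{1-r}e^{-2t^2r(1-r)}=q\,e^{G_t(L)-t^2/2}.$$
The I-MMSE relation [14] states that $\partial I_t/\partial t=4tM_t$. Since $M_t$ is nonincreasing in $t$, it follows that $f_t\le2\Lambda^2M_t$.

It remains to bound $f_t$ from below. For $L\le2t^2$, (7) gives
$$e_t(x)\gtrsim q\,e^{G_t(L)-t^2/2}\ge\sqrt q\,e^{-t^2},$$
whereas $e_\Lambda(x)\le2\sqrt q\,e^{-\Lambda^2/2}\le2\sqrt q\,e^{-2t^2}$. This proves the bound for $L\le2t^2$. It extends to larger $L$, because $G_t$ is constant there and $f_t/q$ is nonincreasing in $q$ by concavity.

b) For central $x$, (7) and the exponential decay of $\kappa$ give
$$\frac{e_t(x)}{e_t(0)}=\sqrt{1-x^2}\,\exp\Big(-\frac{\ell^2}{8t^2}+O\Big(\frac{\ell^2}{P^2}\Big)\Big).$$
This ratio is at least $1/K$ and is within $\varepsilon$ of $\chi_t(x)$. The same holds for $s$. The claim follows from $\ell\ge2|x|$.

c) The function $G_t-G_s$ is nondecreasing, and at $L=P^{2/3}$ it is a positive constant times $P^{1/3}$. Now apply a). ∎

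By a) and the Remark, $\Delta\chi_t$ is $\Delta$-smooth.

We now consider a single receiver,
$$Y=\alpha U+\beta V+N,\qquad d=\alpha-\beta>0,\qquad \alpha\le\Lambda/2.$$
Under $p_0$, let $\delta=H(U|Y)$, and let $\delta_\pm$ be the mean of $-\ln P_{U|Y}(U|Y)$ given $UV=\pm1$. Then $\delta=(\delta_++\delta_-)/2$, and the derivative of $H(U|Y)$ along $p_z$ at $z=0$ is $(\delta_+-\delta_-)/2$. Put $T=\ln2-\delta$ and $C=I_\alpha(0)$.

**Lemma 2.** We have $|2\delta/f_d(0)-1|\le\varepsilon$, $\delta_\pm\ge e_\Lambda(0)$ and $\delta_+\le\varepsilon\delta$. If one input is uniform and is independent of the other, which has mean $x$, then
$$H(U|Y)\ge\delta\,(\chi_d(x)-\varepsilon). \tag{8}$$

*Proof of Lemma 2:* Under the last assumption, $UV=-1$ has probability $1/2$. On this event $Y=dU+N$ and $U$ has mean $\pm x$. Hence $H(U|Y)\ge e_d(x)/2$.

Under $p_0$, we have $g_+(y)=g_-(-y)=\frac14[\phi(y-d)+\phi(y-\alpha-\beta)]$. For $|y|\le\alpha/2$, the second summand is at most $e^{-\alpha\beta}$ times the first. This range therefore contributes at most $(1+\varepsilon)e_d(0)/2$ to $\delta$. For $y>\alpha/2$,
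$$\theta(g_+,g_-)\le2\sqrt{g_+g_-}\le e^{-d^2/2}\phi(y)+e^{-\alpha^2/2}\phi(y-\beta),$$
whose integral over this range is at most $\varepsilon e^{-d^2/2}$. The range $y<-\alpha/2$ is symmetric. This proves the estimate of $\delta$, and with it (8).

The concave function $z\mapsto H(U|Y)$ along $p_z$ lies below its tangent at $0$. Evaluating at $z=\pm1$ gives $\delta_+\ge e_{\alpha+\beta}(0)$ and $\delta_-\ge e_d(0)\ge2\delta(1-\varepsilon)$. The remaining claims follow. ∎

**Lemma 3.** Let $F$ be $\Delta$-smooth and invariant under $(U,V)\mapsto(-U,-V)$. Suppose that $F(p_0)=0$ and that $F(x,0,0)\ge\Delta(x^2/K-\varepsilon)$ for central $x$.

a) If $\frac{d}{dz}F(p_z)=0$ at $z=0$, then $F\ge-\varepsilon Q$ for every law with central $x$.

b) Even without that assumption, $F\ge-\varepsilon\mu^2$ for every product law with central $x$.

*Proof of Lemma 3:* a) Fix one $K$ for which all the hypotheses hold and $q\ge1/K$. The invariance acts by $(x,m_+,m_-)\mapsto(-x,-m_-,-m_+)$. Together with the assumption along $p_z$, it gives $\nabla F(p_0)=0$.

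Put $x_0=1/(2K^2)$. For $|x|\ge x_0$, the hypothesis gives $F(x,0,0)\ge\Delta x^2/(2K)$. On $0<|x|\le x_0$, Taylor's theorem shows that $F(x,0,0)/x^2$ varies by at most $K\Delta x_0/3=\Delta/(6K)$. Thus $F(x,0,0)\ge\Delta x^2/(3K)$ for all central $x$.

For $\|m\|\le1/2$, a second Taylor expansion gives
$$F\ge\Delta\Big(\frac{x^2}{3K}-2K|x|\,\|m\|-2K\|m\|^2\Big)\ge-5K^3\Delta\|m\|^2\ge-\varepsilon Q.$$
For $\|m\|>1/2$, use $F\ge-\varepsilon$ and $Q\ge1/(4K)$.

b) Apply a) to the function $F(x,\bar m,\bar m)$, where $\bar m=(m_++m_-)/2$. This function is constant along $p_z$. ∎

**Lemma 4.** Let $s$ and $\nu$ be amplitudes with $s<d$ and $s<\nu\le\Lambda/2$. For every $n$ and all independent $U^n,V^n$,
$$\frac1n\big[I(U^n,V^n;Y^n)-I(U^n;sU^n+N^n)\big]\le I_\beta(0)+(T-I_s(0))\,\mathcal E_{s,\nu}(U^n).$$

*Proof of Lemma 4:* In this proof the base is $U$.

**Auxiliary receiver.** Put
$$\rho_\pm=\frac{\delta_\pm-e_\Lambda(0)}{f_s(0)}\in[0,\varepsilon],\qquad \rho=\frac{\rho_++\rho_-}2.$$
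Then $\rho f_s(0)\le\delta$ and $T-I_s(0)=(1-\rho)f_s(0)$. Let $Z=(A,AU+N)$, where, given $(U,V)$, the gain $A$ equals $s$ with probability $\rho_{UV}$ and equals $\Lambda$ otherwise.

Under $p_0$, the gain is independent of $U$. The mean of $-\ln P_{U|Z}(U|Z)$ given $UV=\pm1$ is therefore $\rho_\pm f_s(0)+e_\Lambda(0)=\delta_\pm$. So $H(U|Z)$ and $H(U|Y)$ have the same value and the same derivative along $p_z$ at $z=0$.

Let $D(y)$ be the relative entropy of Bernoulli$(\rho+y(\rho_+-\rho_-)/2)$ with respect to Bernoulli$(\rho)$. The chi-square bound gives $0\le D(y)\le2\rho y^2$. Put $b(p)=\mathbb E_pD(UV)$, which is linear in $p$. Since $I(V;Z|U)=I(V;A|U)=b(p)-\mathbb E D(Um_U)$, we have
$$b(p)-2\rho Q\le I(V;Z|U)\le b(p). \tag{9}$$

**Arbitrary joint laws.** We claim that
$$H(U|Y)-H(U|Z)\ge-\varepsilon Q. \tag{10}$$
When $m_\pm=0$, we have $H(U|Z)=\rho f_s(x)+e_\Lambda(x)\le\delta(\chi_s(x)+\varepsilon)$. For central $x$, (10) now follows from (8), Lemma 1b) and Lemma 3a) with $\Delta=\delta$.

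Let $x$ be extreme. Split the law of $U$ into its parts $p'$ on $\{A=s\}$ and $p''$ on $\{A=\Lambda\}$, and extend $e_t$ and $f_t$ homogeneously. Superadditivity, monotonicity and $\rho_\pm\le2\rho$ give
$$H(U|Z)=f_s(p')+e_\Lambda(p')+e_\Lambda(p'')\le2\rho f_s(x)+e_\Lambda(x).$$
Next, write $V=V_U$, where $V_+,V_-,U$ are independent and $\mathbb EV_\pm=m_\pm$. Given $(V_+,V_-)$, the output $Y$ is a translated BPSK observation of $U$ with amplitude $d$, $\alpha$ or $\alpha+\beta$. The amplitude is $d$ with probability $(1-m_+)(1+m_-)/4$. Hence
$$H(U|Y)\ge e_\Lambda(x)+\tfrac14(1-\|m\|)^2f_d(x).$$
If $\|m\|\le1/2$, the left side of (10) is nonnegative by Lemma 1c). Otherwise $Q\ge q/4$, while $\rho f_s(x)\lesssim\rho q$. This proves (10).

By (3), $I(V;Y|U)\le I_\beta(0)-Q/4$. With (9) and (10), this yields
$$I_Y(p)-I_Z(p)\le I_\beta(0)-b(p)-\mu^2/5. \tag{11}$$

**Product laws.** We claim that every product law satisfies
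$$I_Z(p)-I_s(x)\le b(p)+(T-I_s(0))\chi_\nu(x)+\mu^2/5. \tag{12}$$
By (9), it suffices to show that
$$F=(T-I_s(0))\chi_\nu(x)-e_s(x)+H(U|Z)\ge-\mu^2/5.$$
When $\mu=0$, $F$ equals $(1-\rho)f_s(0)(\chi_\nu(x)-\chi_s(x))$. Lemma 3b) with $\Delta=f_s(0)$ therefore settles the central case.

For extreme $x$, concavity of $I_\Lambda$ gives
$$I(U;Z)\le I(U;A)+I_\Lambda(x)\le2\rho\mu^2+I_\Lambda(x).$$
So $F\ge(1-\rho)f_s(0)\chi_\nu(x)-f_s(x)-2\rho\mu^2$, and Lemma 1c) applies.

**Blocks of length $n$.** Multiply $AU+N$ by $s/A$ and add independent Gaussian noise of variance $1-s^2/A^2$. The result $S$ is a degraded version of $Z$, and given $(U,V)$ it is distributed as $sU+N$.

Let $\hat p^{(i)}$ be the law of $(U_i,V_i)$ given $S^{\setminus i}$. It is a product law with means $\xi_i=\mathbb E[U_i|S^{\setminus i}]$ and $\mathbb EV_i$. By degradedness and memorylessness,
$$\begin{aligned}I(U^n,V^n;Z^n)-I(U^n;S^n)&=I(U^n,V^n;Z^n|S^n)\\&\le\sum_iI(U_i,V_i;Z_i|S^n)=\sum_i\mathbb E\big[I_Z(\hat p^{(i)})-I_s(\xi_i)\big].\end{aligned}$$
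Add identity (4) for the pair $(Y,Z)$, and apply (11) and (12). The linear terms $b$ cancel, because $p^{(i)}$ and $\hat p^{(i)}$ have the same expectation. The terms in $\mu^2$ have a nonpositive total by Jensen's inequality. This proves the lemma. ∎

**Lemma 5.** Suppose that $\beta<d$, and let $\nu$ be an amplitude with $\beta<\nu<\gamma:=\sqrt{\beta d}$. For every $n$ and all independent $U^n,V^n$,
$$\frac1nI(U^n;Y^n)\le C-(C-T)\,\mathcal E_{\beta,\nu}(V^n).$$

*Proof of Lemma 5:* In this proof the base is $V$. Write
$$S=\beta V+N,\quad M=M_\beta(x),\quad \omega=m_+-m_-,\quad \delta_0=e_\alpha(0)\le\varepsilon\delta.$$
Thus $Y=S+\alpha U$ and $C-T=\delta-\delta_0$.

**A small shift.** For $|\tau|\le1/P$, let $\Gamma(p)=H(V|S)-H(V|S+\tau U)$. For product laws, $\Gamma\le0$ by data processing. For every law,
$$\Gamma\ge2\beta\tau M\omega-8\beta^2\tau^2M. \tag{13}$$
To see this, put $\pi_v(y)=\Pr\{V=v|S=y\}$ and use $H(V|S+\tau U)\le\mathbb E[-\ln\pi_V(S+\tau U)]$. The first derivative of $-\ln\pi_v$ is $-2\beta v(1-\pi_v)$, and the second is at most $4\beta^2(1-\pi_v)$. Over a shift of size $|\tau|$, the quantity $1-\pi_v$ changes by a factor of at most $2$. Also, $U$ and $S$ are independent given $V$, and $\mathbb E[(1-\pi_v(S))1\{V=v\}]=M$. Taylor's theorem now gives (13). Since (13) holds for both signs of $\tau$, the derivative of $\Gamma$ at $\tau=0$ is $2\beta M\omega$.

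For central $x$ and $\|m\|\le1/2$, the derivatives of $H(V|S+\tau U)$ in $(x,m_+,m_-,\tau)$ up to order four are bounded by $Ke^{-\beta^2/2}$. Indeed, as in the Remark, the differentiated integrand is bounded by $K(1+|y|)^4\theta$, and
$$\theta\le2\sqrt{g_+g_-}\le Ke^{-\beta^2/2}\sum_{j=-1}^1\phi(y-j\tau).$$

Fix $\tau=e^{-(d^2-\beta^2)/4}$. Expanding in $\tau$ shows that the derivative of $\Gamma(p_z)$ at $z=0$ is $4\beta\tau M_\beta(0)$, up to a relative error $\varepsilon$. By Lemma 2, we can choose $\eta>0$ so that $H(U|Y)+\eta\Gamma$ has zero derivative along $p_z$ at $z=0$. This choice satisfies
$$\eta\tau\asymp\delta e^{\beta^2/2},\qquad\eta\le\varepsilon. \tag{14}$$
Since $\Gamma$ vanishes at $\tau=0$, the function $\eta\Gamma$ is $\delta$-smooth. When $m_\pm=0$ and $x$ is central, the first derivative in $\tau$ vanishes too, so $|\eta\Gamma|\le\varepsilon\delta$.

**Auxiliary receiver.** Let $J$ equal $(S,U)$ with probability $1/2$, $S+\tau U$ with probability $\eta$, and $S$ otherwise. The choice is independent of everything else and is included in $J$. The chain rule gives
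$$\begin{aligned}I_Y(p)&=I_\beta(x)+H(U|S)-H(U|Y),\\ I_J(p)&=I_\beta(x)+\tfrac12H(U|S)+\eta\,\mathbb EI_\tau(m_V)+\eta\Gamma.\end{aligned} \tag{15}$$
Put $b_0=\frac12\ln2+\eta I_\tau(0)$ and $\sigma=\delta e^{P^{2/3}}$. Define
$$\psi(x)=(\delta-\delta_0+\eta\Gamma(p_0))\,\chi_\gamma(x),\qquad\psi_u(x)=\min\{\psi(x),\,\sigma(1+ux)\},$$
$$\Psi(p)=\mathbb E\,\psi_U(\mathbb E[V|U]).$$
Here $(1-\varepsilon)\delta\le\psi(0)\le\delta$. The functions $\psi$ and $\psi_u$ are concave, and $\Psi(p)\le\psi(x)$.

**Arbitrary joint laws.** We claim that
$$I_Y(p)-I_J(p)\le C-b_0-\Psi(p). \tag{16}$$
Let $B=\mathbb E[(\mathbb E[U|S])^2]$. Since $\mathbb E[U|S]=m_-+\omega\pi_+(S)$, we have
$$B=\mu^2+\omega^2\big(q(1-q)-M\big)=Q-\omega^2M. \tag{17}$$
By (2) and $I_\tau(0)\le\tau^2/2$, we have $H(U|S)\le\ln2-B/2$ and $\mathbb EI_\tau(m_V)\ge I_\tau(0)-\tau^2Q$. It therefore suffices to prove
$$B/4+H(U|Y)-\delta_0+\eta\Gamma-\Psi-\eta\tau^2Q\ge0. \tag{18}$$

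For central $x$, take $F=H(U|Y)-\delta_0+\eta\Gamma-\psi(x)$. It is $\delta$-smooth. By construction, its value and its derivative along $p_z$ vanish at $p_0$. By (8),
$$F(x,0,0)\ge\delta(\chi_d(x)-\chi_\gamma(x)-\varepsilon).$$
Lemmas 1b) and 3a) give $F\ge-\varepsilon Q$. Also $M\le\varepsilon q$, so $B\ge Q/2$. Hence (18) holds.

Let $x$ be extreme. By symmetry and continuity, assume that $\Pr\{V=1\}=q>0$. If $|m_-|>1/4$, then $B\ge\mu^2\ge1/25$, and all the negative terms in (18) have size at most $\varepsilon$. We may thus assume $|m_-|\le1/4$, which implies $p(+1,-1)\ge1/4$.

Put $w=p(-1,+1)=q(1-m_+)/2$ and
$$g_1=p(+1,-1)\phi(y-d),\quad g_2=w\,\phi(y+d),\quad g_3=p(-1,-1)\phi(y+\alpha+\beta).$$
Deleting the mass at $(+1,+1)$ and using concavity of $\theta$, we obtain
$$H(U|Y)\ge\int\theta(g_1,g_2+g_3)\ge\int\theta(g_1,g_3)+\Theta,$$
where
$$\Theta=\int g_2\ln\Big(1+\frac{g_1}{g_2+g_3}\Big).$$
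By (2), $\int\theta(g_1,g_3)=(1-q)e_\alpha(m_-)\ge\delta_0(1-q-Q)$.

To bound $\Theta$, let $L'=\min\{\ln(1/w),2\gamma^2\}$. Then $L'\ge P^{2/3}$ and $L'/(2d)\le\beta$. For $y\ge-L'/(2d)$, both $g_2$ and $g_3$ are at most $\phi(y-d)\le4g_1$. Therefore
$$\Theta\ge\ln\tfrac98\cdot w\Pr\Big\{N\ge d-\frac{L'}{2d}\Big\}\gtrsim\delta\,w\,e^{G_d(L')}.$$
Lemma 1a) gives $\psi(2w-1)\asymp\delta we^{G_\gamma(L')}$. As in the proof of Lemma 1c), it follows that
$$\Theta\ge e^{P^{1/4}}\psi(2w-1). \tag{19}$$
Now use (13), $Q\le B+4M$ and $M\le q$. The left side of (18) is at least
$$B/5+\Theta+2\beta\eta\tau M(\omega-\varepsilon)-\Psi-5\delta_0q. \tag{20}$$
There are two cases.

*Case $m_+\le1/2$.* Here $q/4\le w\le q$, so (19) and concavity give $\Theta\ge e^{P^{1/4}}\psi(x)/4$. On the other hand, $\Psi\le\psi(x)$ and $\delta_0q\le\psi(x)$. By (14) and Lemma 1,
$$\beta\eta\tau M\lesssim\delta\chi_\beta(x)\lesssim\psi(x).$$
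Hence (20) is nonnegative.

*Case $m_+>1/2$.* Here $\omega\ge1/4$. By (17), the first and third terms of (20) add up to at least
$$\frac{q(1-q)-M}{80}+\eta\tau M\ge\frac{\eta\tau q}2.$$
The event $U=1$ contributes at most $2\sigma q$ to $\Psi$. By concavity and $\psi(-1)=0$, the event $U=-1$ contributes at most $\psi(2w-1)\le\Theta$. Finally, $2\sigma+5\delta_0\le\eta\tau/2$ by (14). So (20) is again nonnegative, and (16) is proved.

**Product laws.** We claim that every product law satisfies
$$I_J(p)-I_\beta(x)\le b_0+\Psi(p)-(C-T)\chi_\nu(x). \tag{21}$$
By (15) and (2), it suffices to show that
$$F=\Psi-\eta\Gamma-(\delta-\delta_0)\chi_\nu(x)\ge-\mu^2/4.$$
For central $x$, we have $\Psi=\psi(x)$, $F(p_0)=0$ and $F(x,0,0)\ge\delta(\chi_\gamma(x)-\chi_\nu(x)-\varepsilon)$. Lemma 3b) applies, with $\Psi$ replaced by $\psi(x)$.

For extreme $x$, recall that $\Gamma\le0$. At least one of $\psi_{\pm1}(x)$ equals $\psi(x)$. If $|\mu|\le1/2$, then $\Psi\ge\psi(x)/4$, and $F\ge0$ by Lemma 1c). Otherwise $F\ge-\delta\ge-\mu^2/4$.

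**Blocks of length $n$.** Let $\hat p^{(i)}$ be the law of $(U_i,V_i)$ given $S^{\setminus i}$. It is a product law with means $\mathbb EU_i$ and $\xi_i=\mathbb E[V_i|S^{\setminus i}]$. Put $\iota_i=I(U_i;S_i+\tau U_i|S^{\setminus i})$. We first show that
$$I(U^n;J^n)\le\sum_i\big[\tfrac12H(U_i)+\eta\,\iota_i\big]=\sum_i\mathbb E\big[I_J(\hat p^{(i)})-I_\beta(\xi_i)\big]. \tag{22}$$

Fix the set $\mathcal A$ of positions at which $U_i$ is revealed and the set $\mathcal B$ at which $S_i$ is shifted. Let $\tilde S^n$ be the partly shifted sequence. The mutual information is then at most $H(U_{\mathcal A})+H(U_{\mathcal B})-H(U_{\mathcal B}|\tilde S^n)$. Since $U^n$ and $S^n$ are independent,
$$H(U_{\mathcal B}|\tilde S^n)\ge\sum_{i\in\mathcal B}H(U_i\mid S_i+\tau U_i,\,S^{\setminus i},\,U_{\mathcal B\setminus i})\ge\sum_{i\in\mathcal B}\big[H(U_i|U_{\mathcal B\setminus i})-\iota_i\big].$$

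Let $\mathcal H(z)$ be the average of $H(U_{\mathcal D})$ over a random set $\mathcal D$ containing each position independently with probability $z$. Its derivative $\mathcal H'(z)=\sum_i\mathbb E\,H(U_i|U_{\mathcal D\setminus i})$ is nonincreasing. Averaging over $\mathcal A$ and $\mathcal B$, and using $\eta\le1/4$, we get
$$\begin{aligned}I(U^n;J^n)-\eta\sum_i\iota_i&\le\mathcal H(\tfrac12)+\mathcal H(\eta)-\eta\mathcal H'(\eta)\\&\le2\mathcal H(\eta)+(\tfrac12-2\eta)\mathcal H'(\eta)\le\tfrac12\mathcal H'(0).\end{aligned}$$
Since $\mathcal H'(0)=\sum_iH(U_i)$, this proves (22).

Given $U^n$, both $Y^n$ and $J^n$ are equivalent to $S^n$ as observations of $V^n$. Hence (4) and (16) give
$$I(U^n;Y^n)-I(U^n;J^n)\le n(C-b_0)-\sum_i\mathbb E\Psi(p^{(i)}). \tag{23}$$
The tuple $(Y^{i-1},J_{i+1}^n,U_i)$ is a function of $U^n$, $S^{\setminus i}$ and the random choices in $J^n$. Given all of the latter, $V_i$ has mean $\xi_i$. Jensen's inequality therefore gives
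$$\mathbb E\Psi(p^{(i)})\ge\mathbb E\psi_{U_i}(\xi_i)=\mathbb E\Psi(\hat p^{(i)}).$$
Adding (22) and (23) and applying (21) proves the lemma. ∎

We can now establish the theorem.

*Proof of Theorem 1:* By (5) and Lemmas 1 and 2, $c_k<T_k<C_k$. Thus $\lambda_k>1$, and the stated region is the hexagon with vertices
$$(0,0),\ \ (C_1,0),\ \ (C_1,\,T_1+c_2-C_1),\ \ (T_1,T_2),\ \ (T_2+c_1-C_2,\,C_2),\ \ (0,C_2).$$

1) For achievability, use independent i.u.d. random codebooks. Treating the interference as noise achieves $(T_1,T_2)$. Next, let sender 2 use a rate below
$$I(X_2;Y_1)=T_1+c_2-C_1<T_2.$$
Both receivers can decode its message. Receiver 1 subtracts the interference and then decodes at any rate below $C_1$. This gives the third vertex, and the fifth is symmetric. Time sharing and rate reduction give the whole hexagon.

2) For the converse, take any independent $X_1^n,X_2^n$ and put $r_k=\frac1nI(X_k^n;Y_k^n)$. Clearly $r_k\le C_k$. By (5), we can choose amplitudes with
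$$\beta_2<\nu_2<\sqrt{\beta_2(\alpha_1-\beta_2)},\qquad\beta_1<\nu_1<\sqrt{\beta_1(\alpha_2-\beta_1)}.$$
Put $\mathcal E_k=\mathcal E_{\beta_k,\nu_k}(X_k^n)$. Lemma 5 at receiver 1 gives
$$r_1\le C_1-(C_1-T_1)\,\mathcal E_2. \tag{24}$$
By independence, $nr_1=I(X_1^n,X_2^n;Y_1^n)-I(X_2^n;\beta_2X_2^n+N^n)$, and similarly for $r_2$. Add these two identities and apply Lemma 4 at receiver $k$ with $s=\beta_k$, which (5) permits. The result is
$$r_1+r_2\le c_1+c_2+(T_1-c_1)\,\mathcal E_1+(T_2-c_2)\,\mathcal E_2. \tag{25}$$
Use $\mathcal E_1\le1$ in (25), and add $\lambda_1-1$ times (24). The terms in $\mathcal E_2$ cancel, leaving
$$\lambda_1r_1+r_2\le(\lambda_1-1)C_1+T_1+c_2=\lambda_1T_1+T_2.$$
The other inequality in (6) is symmetric. Applying these bounds to the codeword distributions of a sequence of codes, and using Fano's inequality, completes the proof. ∎

## IV. The Symmetric Channel

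Consider the model of [8] with equal powers, so that $\alpha_k=\alpha=\sqrt P$ and $\beta_k=\beta=\sqrt{aP}$. Treating the interference as noise achieves $(T,T)$, the point labeled "C" in [8]. Each user then falls short of one bit by
$$\delta=\ln2-T\asymp e^{-(1-\sqrt a)^2P/2}.$$

For $0<a<1/4$ and large $P$, Theorem 1 shows that the sum capacity is exactly $2\ln2-2\delta$. It also shows that if user 1 exceeds $T$ by some amount, then user 2 must fall below $T$ by at least $\lambda$ times that amount, where
$$\lambda=\frac{C-I_\beta(0)}{C-T}\asymp e^{(1-2\sqrt a)P/2}.$$
The converse holds for all independent inputs at every blocklength. It therefore covers the information rates of all trellis encoders, whether linear or nonlinear and whatever their number of states.

Standard arguments show that the threshold $1/4$ cannot be raised.

**Proposition 1.** For fixed $1/4<a<1$, the sum capacity is $2\ln2-(1+o(1))\delta$ as $P\to\infty$.

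*Proof of Proposition 1:* Here $\beta>d$, so $e_\beta(0)\le\varepsilon\delta$ and $T<I_\beta(0)$. When both receivers decode both messages, each user can achieve $(T+I_\beta(0))/2$. The sum rate is $2\ln2-\delta-e_\beta(0)$.

Conversely, for independent inputs,
$$\begin{aligned}I(X_1^n;Y_1^n)+I(X_2^n;Y_2^n)&\le I(X_1^n,X_2^n;Y_1^n)+H(X_2^n\mid\beta X_2^n+N^n)\\&\le\sum_iI(X_{1i},X_{2i};Y_{1i})+n\,e_\beta(0).\end{aligned}$$
A product law with means $x$ and $\mu$ dominates $(1-|x|)(1-|\mu|)p_0$, so $H(U|Y)\ge\delta(1-|x|-|\mu|)$. By (2),
$$I_Y(p)\le2\ln2-\tfrac12(x^2+\mu^2)-\delta(1-|x|-|\mu|)\le2\ln2-\delta+\delta^2.$$
Fano's inequality completes the proof. ∎

## V. Conclusions

Under condition (5) and at sufficiently high SNR, the capacity region of the BPSK GIFC is a hexagon achieved by i.u.d. codebooks, successive decoding and time sharing. In the symmetric case at high SNR, structured inputs cannot improve the sum rate when $a<1/4$, and the best ones asymptotically halve the loss when $1/4<a<1$.

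The proof does not give a numerical value for the required power. It leaves open the exact region for $1/4\le a<1$, including the operating point $a=0.5$, $P=7$ dB of [8].
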